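# Degrees of Freedom for Regression with Incomplete Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A degrees-of-freedom correction is derived for regression with missing values, when the number $p$ of variables may be proportional to the sample size $n$. The variables are jointly normal, with zero means and a well-conditioned but otherwise arbitrary covariance matrix. Entries are observed independently, with known probabilities bounded away from zero.

The exact local asymptotic minimax risk is found for elements of the inverse covariance matrix, and hence for residual variances and regression coefficients. It is governed by $n-d$, where $d=\sum(1-\lambda_j)^{-2}$ and the $\lambda_j$ are the fractions of missing information which set the speed of the EM algorithm for the mean. If $d/n$ has a limit below one, a corrected scoring step from the centre of the neighbourhood attains the bound. If the limit is one or more, no estimator is uniformly root-$n$ consistent on any neighbourhood of fixed radius. In particular, an independent predictor observed with probability $\pi$ costs $1/\pi^2$ degrees of freedom.

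*Keywords*: DEGREES OF FREEDOM; INCOMPLETE DATA; MISSING INFORMATION; RESIDUAL VARIANCE; LOCAL MINIMAX RISK

## 1. INTRODUCTION

This paper asks how many degrees of freedom remain when many variables are incompletely observed. Replying to the discussion of their paper, Dempster, Laird and Rubin (1977) pointed out that maximum likelihood gives a seriously biased residual variance unless there are many observations per predictor. Complete data call for the divisor $n-p-1$, and they knew of no counterpart when much of the predictor matrix is missing. We construct a counterpart for independently missing entries, and prove a matching lower bound for all estimators.

Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors of length $p$, where $p$ now includes the response. Variable $j$ is observed with known probability $\pi_j$, independently across entries and of the data. The $\pi_j$ are bounded away from zero, and the eigenvalues of $\Sigma$ away from zero and infinity.

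For a given row, let $R$ be the inverse of the observed block of $\Sigma$, filled out with zeros. Formula (3.26) of Dempster *et al.* gives the rate matrix of the EM algorithm. For estimating a mean with $\Sigma$ held fixed, that matrix has expectation $I-\Sigma E(R)$. Its eigenvalues $\lambda_1,\dots,\lambda_p$ are the fractions of missing information. Put

$$\ell=\sum_j(1-\lambda_j)^{-1},\qquad d=\sum_j(1-\lambda_j)^{-2}. \tag{1.1}$$

With complete data, a single number both removes the bias and measures the remaining precision. With incomplete data these roles separate: the divisor is approximately $n-\ell$, while the precision depends on $n-d$. For an element of $\Sigma^{-1}$, the least asymptotic variance attainable throughout a small neighbourhood of $\Sigma$ is

$$\frac1n\Big(V_1+V_2\,\frac{d}{n-d}\Big). \tag{1.2}$$

Here $V_1/n$ is the Cramér–Rao bound and $V_2$ is given in Section 2. When $\lim d/n\ge1$, the rate $n^{-1/2}$ itself is lost.

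For a numerical illustration of these asymptotic formulae, take $n=1000$, a fully observed response and 200 predictors, all mutually independent. For the residual variance $\sigma^2$, (1.2) gives $2\sigma^4/(n-d)$ with $d=\sum\pi_j^{-2}$. If 30 per cent of the predictor values are missing, the divisor is about 713 and about 591 degrees of freedom remain. With 56 per cent missing none remain, although each predictor is still observed about 440 times. Table 1 shows the effect of correlation.

TABLE 1

*Degrees of freedom used per variable, $d/p$, for independent pairs of variables with correlation $\rho$*

| $\pi$ | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|
| 1.0 | 1.000 | 1.000 | 1.000 |
| 0.9 | 1.235 | 1.244 | 1.265 |
| 0.7 | 2.041 | 2.184 | 2.547 |
| 0.5 | 4.000 | 4.836 | 7.563 |

Small-sample adjustments for incomplete data have been studied by Beale and Little (1975), Barnard and Rubin (1999) and von Hippel (2016), without a theory for growing $p$. For large $p$, Lounici (2014) and Cai and Zhang (2016) obtained rates for estimating $\Sigma$. Loh and Wainwright (2012) and Wang *et al.* (2019) treated sparse regressions. Closest to our setting, Jurczak and Rohde (2017) found the limiting spectrum of the available-case covariance estimate, and showed that it can be indefinite. These papers give neither an efficiency bound nor a threshold for root-$n$ estimation in an unstructured problem with $p$ proportional to $n$.

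Section 2 defines the correction. It is applied to one step of Fisher scoring, and we make no claim about the distribution of the fully iterated maximum-likelihood estimate. Section 3 proves asymptotic normality and the lower bound. The latter covers every estimator, including any corrected form of maximum likelihood. Section 4 gives examples.

## 2. DEFINITIONS OF THE CORRECTION

Throughout, $\kappa$ is a fixed constant, and other quantities may change with $n$. We assume that $p\le\kappa n$, that $\pi_j\ge1/\kappa$, and that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The correction starts from a *working matrix* $\Sigma_0$, a non-random guess at $\Sigma$ with eigenvalues in the same interval. We estimate

$$\Psi=\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}.$$

Consider first $\Sigma_0=I$. Let $y_{ij}$ be $x_{ij}/\pi_j$ if that entry is observed and zero otherwise, and let $C=\sum y_iy_i^{\mathrm T}$. Then $C/n$ is unbiased for $\Sigma$ off the diagonal. If variable $j$ is observed $n_j$ times, the excess on the diagonal is estimated without bias by the diagonal matrix $\hat D$ with

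$$\hat D_{jj}=(1-\pi_j)C_{jj}/n+n_j/(n\pi_j)-1 .$$

The corrected estimate and its divisor $\nu$ are defined jointly by

$$\hat\Psi(\nu)=C/\nu-\hat D,\qquad \nu=n-p-\operatorname{tr}\{\hat D\,\hat\Psi(\nu)^{-1}\}, \tag{2.1}$$

with $\nu>0$ and $\hat\Psi(\nu)$ positive definite. Thus one computes a residual sum of squares from $C-\nu\hat D$ and divides it by $\nu$. With complete data, $\hat D=0$ and $\nu=n-p$.

For a general working matrix, form $R$ from $\Sigma_0$ and put

$$z=\Sigma_0^{-1/2}x,\quad P=\Sigma_0^{1/2}R\,\Sigma_0^{1/2},\quad \Gamma=E(P),\quad T=\Gamma^{-1},\quad \mathcal J(W)=E(PWP).$$

The matrix $P$ is an orthogonal projection, and observing a row amounts to observing $(P,Pz)$. The vector $Pz$ is the row as filled in by an E-step at $\Sigma_0$. The Fisher information for $\Psi$ at $\Psi=I$ is $\frac12\mathcal J$ per row. Define

$$y_i=TP_iz_i,\qquad C=\sum_i y_iy_i^{\mathrm T},\qquad S=I+\mathcal J^{-1}\Big\{\frac1n\sum_i P_i(z_iz_i^{\mathrm T}-I)P_i\Big\},\qquad \hat D=C/n-S. \tag{2.2}$$

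Here $S$ is the result of one scoring step. These definitions agree with the earlier ones when $\Sigma_0=I$, and the correction is again (2.1).

If $n>p$ and $C$ is non-singular, (2.1) has exactly one solution. Indeed, if $b_1,\dots,b_p$ are the eigenvalues of $C^{-1}\hat D$, the equation is

$$F(\nu)\equiv\nu+\sum_j(1-\nu b_j)^{-1}=n. \tag{2.3}$$

On the admissible interval $F$ is convex, starts from $F(0)=p$, and tends to infinity.

Our estimand and estimator are

$$\theta=\operatorname{tr}(A\Psi^{-1}),\qquad\hat\theta=\operatorname{tr}\{A\hat\Psi(\nu)^{-1}\},$$

where $A$ is symmetric, of rank at most $\kappa$, with norm in $[1/\kappa,\kappa]$. Every element of $\Sigma^{-1}$ has this form, after enlarging $\kappa$ if necessary. When (2.1) has no solution, $\hat\theta$ is defined arbitrarily.

Write $\Xi=E(yy^{\mathrm T})=T\mathcal J(\Psi)T$, $A_0=\Psi^{-1}A\Psi^{-1}$ and $W_0=\mathcal J^{-1}(A_0)$. Define

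$$\ell=\operatorname{tr}(\Xi\Psi^{-1}),\qquad d=\operatorname{tr}\{(\Xi\Psi^{-1})^2\},\qquad V_2=2\operatorname{tr}\{(A_0\Xi)^2\}, \tag{2.4}$$

$$V_1=n\operatorname{var}\{\operatorname{tr}(A_0S)\}=2E\operatorname{tr}\{(PW_0P\Psi)^2\}+\operatorname{var}[\operatorname{tr}\{PW_0P(\Psi-I)\}]. \tag{2.5}$$

When the working matrix is correct, $\Psi=I$ and $\Xi=T$, and $\Gamma$ has eigenvalues $1-\lambda_j$. Then $\ell$ and $d$ reduce to (1.1), and

$$V_1=2\operatorname{tr}\{A\mathcal J^{-1}(A)\},\qquad V_2=2\operatorname{tr}\{(AT)^2\}. \tag{2.6}$$

## 3. GENERAL PROPERTIES

We first study a single row. We then add the rows one at a time to find the distribution of $\hat\theta$, and finally prove the lower bound. Sources for the methods are reviewed at the end of the section.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A star denotes the adjoint for $\langle W,W'\rangle=\operatorname{tr}(W^{\mathrm T}W')$. We write $U\prec\rho$, or $U=O_\prec(\rho)$, if $(E|U|^k)^{1/k}=O(n^\varepsilon\rho)$ for every $k$ and every $\varepsilon>0$. Bounds are uniform in any free indices and fixed unit vectors. A maximum of $O(n)$ variables which are $\prec\rho$ is again $\prec\rho$.

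Put $Q=P-\Gamma$, and define the operators

$$\mathcal D(W)=TE(QWQ)T,\qquad\mathcal L(W)=T\mathcal J(W)T=W+\mathcal D(W),$$

$$\mathcal B=\mathrm{Id}-\mathcal L^{-1}=\mathcal D\mathcal L^{-1}=\mathcal D-\mathcal D\mathcal L^{-1}\mathcal D. \tag{3.1}$$

Then $\Xi=\Psi+D$ with $D=\mathcal D(\Psi)\ge0$, so that $p\le\ell\le d$. Given $P$, the vector $y$ is normal with covariance $\Omega=TP\Psi PT$. For each row set

$$Y=yy^{\mathrm T}-TQT,\qquad X=\mathcal L^{-1}(Y-\Xi),\qquad Z=yy^{\mathrm T}-\Xi-X=\mathcal B(Y-\Xi)+TQT.$$

Both $X$ and $Z$ have mean zero, and

$$S=\Psi+n^{-1}\sum X_i,\qquad \hat D=D+n^{-1}\sum Z_i.$$

For a function $U$ of the independent indicators of one row, let $\nabla_jU$ be its change when the $j$th indicator is switched. We use three facts.

(i) $\operatorname{var}U\le E\sum(\nabla_jU)^2$.

(ii) If $\sum(\nabla_jU)^2\le v$ always, then $U-EU$ has $L^k$ norm $O(\sqrt v)$ for each $k$.

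(iii) $|\operatorname{cov}(U,U')|\le\sum_j E|\nabla_jU|\,\sup|\nabla_jU'|$.

For (i) and (ii) see Boucheron *et al.* (2013, Theorems 3.1 and 6.7). Fact (iii) follows by revealing the indicators in turn and summing the products of martingale differences.

**Lemma 1.**

(a) The norm $\|T\|$ is bounded. The operators $\mathcal J,\mathcal J^{-1},\mathcal L,\mathcal L^{-1},\mathcal D,\mathcal B$ are bounded for the Frobenius norm.

(b) We have $\nabla_jP=\pm f_jf_j^{\mathrm T}$ and $\nabla_j\Omega=g_j\tilde g_j^{\mathrm T}+\tilde g_jg_j^{\mathrm T}$, where $\sum_j(f_jf_j^{\mathrm T}+g_jg_j^{\mathrm T}+\tilde g_j\tilde g_j^{\mathrm T})$ has bounded norm for every pattern.

(c) Let $\xi$ be a random vector with $a^{\mathrm T}\xi\prec\rho$ for every fixed unit vector $a$. Take covariances over an independent pattern, with $\xi$ held fixed. Then

$$\|\operatorname{cov}(P\xi)\|+\|\operatorname{cov}(\Omega\xi)\|\prec\rho^2,\qquad\sup_{|b|\le1}\{\|\operatorname{cov}(P\xi,Pb)\|_F+\|\operatorname{cov}(\Omega\xi,\Omega b)\|_F\}\prec\rho .$$

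The second bound also holds for $\mathcal D(\xi b^{\mathrm T})$ and $\mathcal D^*(\xi b^{\mathrm T})$.

*Proof.* If $M$ is the diagonal matrix of indicators, then $P\ge\kappa^{-1}\Sigma_0^{1/2}M\Sigma_0^{1/2}$. Hence $\Gamma\ge\kappa^{-3}I$ and $\kappa^{-6}\|W\|_F^2\le\langle W,\mathcal J(W)\rangle\le\|W\|_F^2$. This gives (a).

The matrix $P$ projects onto the span of the observed $s_j=\Sigma_0^{1/2}e_j$. For unobserved $j$, the vector $f_j$ is $(I-P)s_j$ normalized. For observed $j$, it is the dual basis vector $\Sigma_0^{1/2}Re_j$ normalized. Before normalization, the vectors in either family have squared lengths at least $1/\kappa$, and their outer products sum to at most $\kappa I$. Thus $\sum f_jf_j^{\mathrm T}\le2\kappa^2I$. Part (b) follows with

$$g_j=Tf_j,\qquad \tilde g_j=\pm TP\Psi f_j+\tfrac12(f_j^{\mathrm T}\Psi f_j)Tf_j.$$

By (i) and (b), $\operatorname{var}(b^{\mathrm T}P\xi)\le2\kappa^2|b|^2E\max_j(f_j^{\mathrm T}\xi)^2$, the expectation being over the pattern. A similar bound holds for $\Omega$. This proves the first claim of (c). The second follows from

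$$\|\operatorname{cov}(U,U')\|_F^2\le\|\operatorname{cov}U\|\,\operatorname{tr}\operatorname{cov}U'.$$

Finally, $\mathcal D(\xi b^{\mathrm T})=T\operatorname{cov}(P\xi,Pb)T$ and $\mathcal D^*(\xi b^{\mathrm T})=\operatorname{cov}(PT\xi,PTb)$. ∎

**Lemma 2.** Let $a,b$ be fixed unit vectors and $W$ a fixed matrix.

(a) After centring, each of $y^{\mathrm T}Wy$, $\langle W,Y\rangle$, $\langle W,X\rangle$ and $\langle W,Z\rangle$ has $L^k$ norm $O(\|W\|_F)$ for each $k$.

(b) $|Za|\prec1$, and hence $\|Z\|_F\prec\sqrt n$.

If $\|W\|\le1$, then also

(c) $\operatorname{cov}\{(a^{\mathrm T}y)^2,y^{\mathrm T}Wy\}=O(1)$;

(d) $(Wy)^{\mathrm T}ZWy\prec n$;

(e) $E\{(a^{\mathrm T}ZWy)(b^{\mathrm T}y)\}\prec1$.

*Proof.* (a) Given $P$, the bound is the usual one for a normal quadratic form. The conditional means involve $\langle W,\Omega\rangle$ and $\langle W,TQT\rangle$. By Lemma 1(b), fact (ii) applies to these with $v=O(\|W\|_F^2)$. Lemma 1(a) extends the result to $X$ and $Z$.

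(b) The $m$th component of $\mathcal B(Y-\Xi)a$ is $\langle\mathcal B^*(e_ma^{\mathrm T}),Y-\Xi\rangle$. If $u$ is a standard normal vector, (3.1) and Lemma 1(c) give

$$\sum_m\|\mathcal B^*(e_ma^{\mathrm T})\|_F^2=E\|\mathcal B^*(ua^{\mathrm T})\|_F^2\prec1.$$

Now use (a) and Minkowski's inequality. The remaining term $TQTa$ is bounded.

(c) The conditional covariance given $P$ is bounded. The covariance of the conditional means is bounded by (iii), since $\sum_j|a^{\mathrm T}(\nabla_j\Omega)a|$ and each $\langle W,\nabla_j\Omega\rangle$ are bounded.

(d) The matrix $Z-\mathcal B(yy^{\mathrm T})$ depends only on $P$. It has Frobenius norm $O(\sqrt n)$, and so trace norm $O(n)$. Its contribution is therefore $\prec n$. With $y'=Wy$, (3.1) writes the rest as

$$y'^{\mathrm T}\mathcal D(yy^{\mathrm T})y'-\langle\mathcal D^*(y'y'^{\mathrm T}),\mathcal L^{-1}\mathcal D(yy^{\mathrm T})\rangle .$$

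Both terms are $\prec n$, by Lemma 1(c) with $\rho=1$.

(e) Put $b'=\Omega b$. Gaussian integration by parts, given $P$, turns the expectation into

$$E(a^{\mathrm T}ZWb')+E\{a^{\mathrm T}\mathcal B(b'y^{\mathrm T}+yb'^{\mathrm T})Wy\}.$$

The first term is $\prec1$ by (b). In the second, use the last expression in (3.1). The part from $\mathcal D\mathcal L^{-1}\mathcal D$ is at most a constant times $E\{\|\mathcal D(yb'^{\mathrm T})\|_F\|\mathcal D^*(Wya^{\mathrm T})\|_F\}\prec1$. With $Q'$ an independent copy of $Q$, the part from $\mathcal D$ is

$$E\{(a^{\mathrm T}TQ'b')\operatorname{tr}(Q'TW\Omega)\}+E\{(a^{\mathrm T}TQ'y)(b'^{\mathrm T}Q'TWy)\}.$$

The first of these is $O(1)$ by (iii), applied to $Q'$ given $P$. The second is $O(1)$ by the Cauchy–Schwarz inequality. ∎

Until the end of the proof of Theorem 1, assume that

$$d\le(1-4c)n\quad\text{for a fixed }c>0. \tag{3.2}$$

Put $\nu_0=n-\ell\ge4cn$, and define

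$$H_t=\Psi+\sum_{i\le t}\Big(\frac{y_iy_i^{\mathrm T}}{\nu_0}-\frac{\Xi}{n}\Big),\qquad\delta_t=\frac1n\sum_{i\le t}Z_i .$$

The path $H_t-\delta_t$ runs from $\Psi$ at $t=0$ to $\hat\Psi(\nu_0)$ at $t=n$. We shall show that it stays positive definite and that its inverse is nearly a martingale.

**Lemma 3.** There is a fixed $\eta>0$ such that, with probability tending to one, $H_t\ge2\eta I$ and $\|\delta_t\|\le\eta$ for all $t\le n$.

*Proof.* By Lemma 2(b),

$$E\operatorname{tr}(\delta_n^4)\le n^{-4}\big[3n^2\operatorname{tr}\{(EZ^2)^2\}+nE\|Z\|_F^4\big]\prec n^{-1}.$$

Doob's inequality shows that $\max_t\|\delta_t\|\to0$ in probability.

For positive definite $B$, put $\Phi(B)=\operatorname{tr}(\Xi B^{-1})$ and $\Phi_2(B)=\operatorname{tr}\{(\Xi B^{-1})^2\}$. Let $B_0=\Psi-s\Xi-2s^2I$. By (3.2), a small fixed $s>0$ gives

$$\Phi(B_0)=\ell+sd+O(s^2n)\le\ell+s(1-3c)n.$$

Set $\gamma^{-1}=n+s(1-c)n$. Choose a constant $\Lambda\ge2/(sc)$ with $\Phi_2(B_0)\le\Lambda n$. Define

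$$B_t=B_{t-1}-\gamma\Xi+y_ty_t^{\mathrm T}/\nu_0+\beta_t\Xi,$$

where $\beta_t\ge0$ is the least number for which $\Phi_2(B_t)\le\Lambda n$.

Since $B_{t-1}\ge\Xi/\sqrt{\Lambda n}$, the matrix $B=B_{t-1}-\gamma\Xi$ is positive definite for large $n$, with $\Phi_2(B)\le2\Lambda n$. By convexity, subtracting $\gamma\Xi$ raises $\Phi$ by at most $\gamma\Phi_2(B)$. Adding the row then lowers $\Phi$ by $U/(\nu_0+U')$, where

$$U=y_t^{\mathrm T}B^{-1}\Xi B^{-1}y_t,\qquad U'=y_t^{\mathrm T}B^{-1}y_t.$$

Their conditional means are $\Phi_2(B)$ and $\Phi(B)$. By Lemma 2(a), their conditional standard deviations are $O\{\Phi_2(B)\}$ and $O(\sqrt n)$. The expected fall is therefore at least

$$\Phi_2(B)\big[\{\nu_0+\Phi(B)\}^{-1}-O(n^{-3/2})\big].$$

For large $n$ this exceeds $\gamma\Phi_2(B)$, provided that $\Phi(B_{t-1})\le\ell+s(1-2c)n$.

While this proviso holds, the first two operations together change $\Phi$ by an amount with non-positive conditional mean and bounded conditional variance. The last operation lowers $\Phi$ by at least $\Lambda n\beta_t$. Kolmogorov's inequality gives, with probability tending to one,

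$$\Phi(B_t)+\Lambda n\sum_{i\le t}\beta_i\le\Phi(B_0)+n^{2/3}$$

up to and including the first failure of the proviso. On this event the proviso therefore never fails, and $\sum\beta_i\le2/\Lambda\le sc$. Since $t(1/n-\gamma)\le s(1-c)$,

$$H_t-B_t=2s^2I+\Big\{s-t(1/n-\gamma)-\sum_{i\le t}\beta_i\Big\}\Xi\ \ge\ 2s^2I.$$

Take $\eta=s^2$. ∎

Let $G_t=(H_t-\delta_t)^{-1}$ and $N_t=(\Xi+Z_t)/n$. We stop all processes and sums at the first time that a bound of Lemma 3 fails. If $\|N_t\|>\eta/4$, we set $G_t=G_{t-1}$ and also stop. By Lemma 2(b), this last event has probability smaller than any power of $1/n$, so it affects none of the estimates below. Thus $\|G_t\|$ is bounded, and with probability tending to one there is no stopping.

**Lemma 4.** For fixed symmetric $W$,

$$\langle W,G_t-\Psi^{-1}\rangle=-\frac1n\sum_{i\le t}\langle G_{i-1}WG_{i-1},X_i\rangle+O_\prec(\|W\|_1/n). \tag{3.3}$$

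In particular, the left side is $\prec\|W\|_F/\sqrt n$. Moreover, $\operatorname{tr}(\delta_nG_n)\prec1$.

*Proof.* Condition on the first $t-1$ rows, write $G=G_{t-1}$, and drop the index from the new row. Put

$$\omega=\nu_0+y^{\mathrm T}Gy,\qquad e=\operatorname{tr}(\Xi G)-\ell,\qquad\bar\omega=E\omega=n+e.$$

Both $\omega$ and $\bar\omega$ are at least $\nu_0$, and $\omega-\bar\omega\prec\sqrt n$. With $G'=G-Gyy^{\mathrm T}G/\omega$, the resolvent identity gives

$$G_t=G'+G'NG'+G'NG_tNG'.$$

Take a unit vector $a$ and put $b=Ga$. Lemma 2(b) gives $|NG'a|\prec1/n$. Using also Lemma 2(d), we obtain

$$a^{\mathrm T}(G_t-G)a=-\frac{(b^{\mathrm T}y)^2}{\bar\omega}+b^{\mathrm T}Nb+\frac{(b^{\mathrm T}y)^2(\omega-\bar\omega)}{\bar\omega^2}-\frac{2(b^{\mathrm T}y)\,b^{\mathrm T}NGy}{\bar\omega}+O_\prec(n^{-2}).$$

The third and fourth terms are $\prec n^{-3/2}$. By Lemma 2(c) and (e), their conditional means are $\prec n^{-2}$. Summing over the eigenvectors of a symmetric $W$, which may depend on the earlier rows, gives

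$$\langle W,G_t-G\rangle=-\frac1n\langle GWG,X\rangle+\frac{e\,y^{\mathrm T}GWGy}{n\bar\omega}+\|W\|_1\,\epsilon_t. \tag{3.4}$$

Here $\epsilon_t\prec n^{-3/2}$, with conditional mean $\prec n^{-2}$. By Burkholder's inequality, the partial sums of the $\epsilon_t$ are $\prec1/n$. For fixed $W$, those of the first term are $\prec\|W\|_F/\sqrt n$.

Take $W=\Xi$, and let $m_t$ be the $L^k$ norm of $\operatorname{tr}(\Xi G_t)-\ell$. Then

$$m_t\le O(n^\varepsilon)+O(n^{-1})\sum_{i<t}m_i,$$

so $e\prec1$ by Gronwall's inequality. The middle term of (3.4) is therefore $\prec\|W\|_1/n^2$, and (3.3) follows. The next assertion uses $\|W\|_1\le\sqrt p\,\|W\|_F$.

Finally, the increment of $\operatorname{tr}(\delta_tG_t)$ is

$$\langle\delta_{t-1},G_t-G\rangle+n^{-1}\langle Z,G\rangle+n^{-1}\langle Z,G_t-G\rangle.$$

The first terms sum to $O_\prec(1)$, by (3.4) and $\|\delta_{t-1}\|\le\eta$. The second are martingale differences which are $\prec n^{-1/2}$. For the third, Lemma 2(b) and (d) give

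$$\langle Z,G_t-G\rangle=-y^{\mathrm T}GZGy/\omega+\operatorname{tr}(ZG'NG_t)\prec1.\qquad∎$$

**Theorem 1.** Make the assumptions of Section 2, with any working matrix. Define $\ell,d,V_1,V_2$ by (2.4) and (2.5), and suppose that $\limsup d/n<1$. Then (2.1) has a unique solution with probability tending to one, $\nu=n-\ell+O_p(n^\varepsilon)$ for every $\varepsilon>0$, and

$$\frac{\sqrt n\,(\hat\theta-\theta)}{\{V_1+V_2\,d/(n-d)\}^{1/2}}\ \longrightarrow\ N(0,1)\quad\text{in distribution.}$$

*Proof.* By Lemma 3, with probability tending to one both $C=\nu_0(H_n+D)$ and $\hat\Psi(\nu_0)$ are positive definite. Since $\ell=p+\operatorname{tr}(D\Psi^{-1})$, Lemma 4 gives

$$F(\nu_0)=\nu_0+p+\operatorname{tr}(DG_n)+\operatorname{tr}(\delta_nG_n)=n+O_p(n^\varepsilon).$$

By convexity, $\{F(\nu)-p\}/\nu$ is non-decreasing. The root therefore lies between $\nu_0$ and $\nu_0(n-p)/\{F(\nu_0)-p\}$, which proves the claim about $\nu$. Also

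$$\hat\Psi(\nu)=(\nu_0/\nu)\{\hat\Psi(\nu_0)+(1-\nu/\nu_0)\hat D\},$$

so $\|\hat\Psi(\nu)^{-1}-G_n\|=O_p(n^{\varepsilon-1})$. With $A_t=G_tAG_t$, (3.3) now yields

$$\sqrt n(\hat\theta-\theta)=-n^{-1/2}\sum_{t<n}\langle A_t,X_{t+1}\rangle+o_p(1). \tag{3.5}$$

The summands have bounded fourth moments, and $V_1$ is bounded away from zero. By the martingale central limit theorem, it suffices to show that the average conditional variance is $V_1+V_2d/(n-d)+o_p(1)$.

Put $A'=A_t-A_0$. This is a sum of boundedly many terms $\xi b^{\mathrm T}$ or $b\xi^{\mathrm T}$, where $b$ is bounded and $\xi=(G_t-\Psi^{-1})a$ for an eigenvector $a$ of $A$. By Lemma 4, Lemma 1(c) applies to $\xi$ with $\rho=n^{-1/2}$. Hence the following are all $\prec n^{-1/2}$, moments being taken over the next row:

- the norm $\|\mathcal B^*(A')\|_F$;
- the standard deviation of $\langle A',\Omega-TQT\rangle$;
- the supremum over $\|W\|_F\le1$ of $|E\operatorname{tr}(A'\Omega W\Omega)-\operatorname{tr}(A'\Xi W\Xi)|$.

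With $W_1=A_0-\mathcal B^*(A_0)$, we have $\langle A_t,X\rangle=\langle W_1+A'-\mathcal B^*(A'),Y-\Xi\rangle$. For symmetric $W$,

$$\operatorname{var}\langle W,Y\rangle=2E\operatorname{tr}\{(W\Omega)^2\}+\operatorname{var}\langle W,\Omega-TQT\rangle,$$

and this equals $V_1$ at $W=W_1$. The conditional variance of $\langle A_t,X\rangle$ is therefore

$$V_1+2\operatorname{tr}\{A'\Xi(2W_1+A')\Xi\}+O_\prec(n^{-1/2}).$$

For non-random $W$ of bounded Frobenius norm we have $|W\xi|\prec n^{-1/2}$. Thus $W_1$ may be replaced here by $A_0$, and the conditional variance is

$$V_1-V_2+2\operatorname{tr}\{(AG_t\Xi G_t)^2\}+O_\prec(n^{-1/2}). \tag{3.6}$$

It remains to evaluate $G_t\Xi G_t$. For small fixed $s>0$, put

$$\Psi_s=\Psi-s\Xi,\qquad n_s=\nu_0+\operatorname{tr}(\Xi\Psi_s^{-1})=n+sd+O(s^2n).$$

Start the path at $\Psi_s$ and subtract $\Xi/n_s$ in place of $\Xi/n$ at each step. The resulting path is

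$$H_t-\delta_t-s_t\Xi,\qquad s_t=s(1-td/n^2)+O(s^2),$$

which is still uniformly positive definite. The proof of (3.3) applies to it, with $\bar\omega=n_s+e$ and with $X/n$ replaced by the centred matrix $(yy^{\mathrm T}-\Xi)/n_s-Z/n$. For fixed unit vectors $a,b$, it follows that

$$a^{\mathrm T}\{(H_t-\delta_t-s_t\Xi)^{-1}-\Psi_s^{-1}\}b=o_p(1),$$

uniformly in $t$. Subtract the same relation for $s=0$ and divide by $s$. Letting $n\to\infty$ and then $s\to0$ gives

$$a^{\mathrm T}G_t\Xi G_tb=(1-td/n^2)^{-1}a^{\mathrm T}\Psi^{-1}\Xi\Psi^{-1}b+o_p(1).$$

These quantities are bounded, so we may average (3.6) over $t$. Up to $o_p(1)$, the result is

$$V_1-V_2+V_2\int_0^1(1-ud/n)^{-2}\,du=V_1+V_2\,\frac{d}{n-d}.\qquad∎$$

We turn to the lower bound. From now on $d,V_1,V_2$ take their values at $\Psi=I$, and we suppose that

$$d/n\to r<\infty,\qquad V_1\to v_1,\qquad V_2\to v_2. \tag{3.7}$$

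The idea is to perturb $\Psi$ along a few random directions which are too weak to be located, and to tilt those directions slightly so that they affect $\theta$.

Let $r>0$. Let $\alpha_m$ be the non-zero eigenvalues of $T^{1/2}AT^{1/2}$, and let $w_m$ be $T^{1/2}$ times the corresponding orthonormal eigenvectors. Then $w_m^{\mathrm T}Aw_m=\alpha_m$, and $w_m^{\mathrm T}\Gamma w_{m'}$ is one if $m=m'$ and zero otherwise. Passing to a subsequence, we may suppose that the number of the $\alpha_m$ is constant and that they have limits $\bar\alpha_m$. Then $2\sum\bar\alpha_m^2=v_2$.

Fix an integer $q$ and a small $\zeta>0$. For each pair $l=(m,j)$ with $1\le j\le q$, put $\tau_l=j\zeta$. Each vector $h=(h_0,(h_l))$ with non-negative components defines a prior for $\Psi=I+\Delta$, as follows:

$$\Delta=-2n^{-1/2}h_0\mathcal J^{-1}(A)+\sum_l\tau_l\{u_lu_l^{\mathrm T}-E(u_lu_l^{\mathrm T})\},\qquad u_l\sim N\big(n^{-1/4}h_l^{1/2}\tau_l^{-1}w_m,\ T^2/d\big). \tag{3.8}$$

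The $u_l$ are independent. We then condition on the event that all $|u_l|\le2$, whose probability tends to one.

Let $L_h$ be the likelihood ratio of the observed data under this prior, relative to $\Psi=I$. Let $J$ be the positive definite matrix with $J_{00}=v_1$, with

$$J_{ll'}=\frac1{2(r-\tau_l\tau_{l'})}\quad\text{when }l\text{ and }l'\text{ share the same }m,$$

and with zeros elsewhere.

**Lemma 5.** If $\zeta$ is small enough, depending on $\kappa,r,q$ only, there is a constant $c_0$ such that, for all $h^1,\dots,h^4$ and under $\Psi=I$,

$$E\prod_{i=1}^4L_{h^i}\ \longrightarrow\ c_0\exp\Big\{\sum_{i<j}(h^i)^{\mathrm T}Jh^j\Big\}.$$

*Proof.* Draw $\Delta_1,\dots,\Delta_4$ independently from the four priors. Put $F_i=P\Delta_iP$ and $B_i=F_i(I+F_i)^{-1}$. Given $P$, the product of the four likelihood ratios for one row has mean

$$e^\varphi=\det\Big(I-\sum B_i\Big)^{-1/2}\prod_i\det(I-B_i)^{1/2}=\det(I-\mathbf F)^{-1/2}.$$

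Here $\mathbf F$ is the block matrix with zero diagonal blocks and $(i,j)$ block $F_j$. To see the last equality, write $\det(I-\sum B_j)$ as the determinant of the identity minus the block matrix with $(i,j)$ block $B_j$. Then multiply the $j$th block column on the right by $(I-B_j)^{-1}$. The expectation in the lemma is the prior mean of $(E_Pe^\varphi)^n$, where $E_P$ averages over the pattern.

Write $\Delta_i=\Delta_i^0+\sum_l\tau_lu_{il}u_{il}^{\mathrm T}$, where $\Delta_i^0$ is non-random and $\|\Delta_i^0\|_F=O(n^{-1/2})$. With $|\cdot|$ denoting the matrix absolute value, put

$$K_i=|\Delta_i^0|+\sum_l\tau_lu_{il}u_{il}^{\mathrm T},\qquad\chi^2=\sum_{i<j}\|K_i^{1/2}PK_j^{1/2}\|_F^2.$$

Since $-K_i\le\Delta_i\le K_i$, we can write $\Delta_i=K_i^{1/2}O_iK_i^{1/2}$ with $\|O_i\|\le1$. Hence $|\operatorname{tr}\mathbf F^k|\le(4\chi)^k$ for $k\ge2$. For small $\zeta$ and large $n$, we have $\chi\le1/8$ and $\|\mathbf F\|<1$. Expansion of the logarithm gives, with absolute constants,

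$$\varphi=\tfrac12\sum_{i<j}\langle\Delta_i,P\Delta_jP\rangle+O(\chi^3),\qquad\varphi=O(\chi^2). \tag{3.9}$$

We next check uniform integrability. By (3.9) and Jensen's inequality, $(E_Pe^\varphi)^{2n}\le E_P\exp(c_1n\chi^2)$ for an absolute constant $c_1$. For fixed $P$, the variable $n\chi^2$ is a sum of a fixed number of terms of three kinds.

1. Non-random terms. These are bounded.
2. Terms $nu^{\mathrm T}Wu$, where $u$ is one of the $u_{il}$, $W\ge0$ and $\|W\|_F=O(n^{-1/2})$. Each is at most a constant plus a standard normal quadratic form with bounded trace and vanishing norm. Every exponential moment is therefore eventually bounded.
3. Terms $\tau\tau'n(u^{\mathrm T}Pu')^2$. Given $u'$ with $|u'|\le2$, the variable $\sqrt n(u-Eu)^{\mathrm T}Pu'$ is centred normal, with variance bounded in terms of $\kappa$ and $r$. The variable $\sqrt n(Eu)^{\mathrm T}Pu'$ is normal, with bounded mean and vanishing variance. The required exponential moment is bounded if $\zeta$ is small.

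The conditioning in (3.8) increases these bounds by at most a constant factor. By Hölder's inequality, $\exp(c_1n\chi^2)$ has bounded mean. Thus $(E_Pe^\varphi)^n$ is uniformly integrable, $E\chi^3=O(n^{-3/2})$, and

$$n\log E_Pe^\varphi=\frac n2\sum_{i<j}\langle\Delta_i,\mathcal J(\Delta_j)\rangle+o_p(1).$$

To find the limit we may ignore the conditioning. For a vector $u$ as in (3.8),

$$\operatorname{var}(nu^{\mathrm T}Wu)=O(\sqrt n\,\|W\|_F^2). \tag{3.10}$$

So $n\langle W,uu^{\mathrm T}-Euu^{\mathrm T}\rangle=o_p(1)$ whenever $W$ is independent of $u$ and $\|W\|_F\prec n^{-1/2}$. This applies to $n^{-1/2}A$ and to $\Gamma E(u'u'^{\mathrm T})\Gamma$. It also applies to $E_P(Qu'u'^{\mathrm T}Q)$ and its mean, by Lemma 1(c) with $\xi=u'-Eu'$. Since $\mathcal J(W)=\Gamma W\Gamma+E(QWQ)$, two independent draws from priors $h$ and $h'$ satisfy

$$\frac n2\langle\Delta,\mathcal J(\Delta')\rangle=v_1h_0h_0'+\frac12\sum_{l,l'}\tau_l\tau_{l'}(U_{ll'}^2-EU_{ll'}^2)+o_p(1),\qquad U_{ll'}=\sqrt n\,u_l^{\mathrm T}\Gamma u'_{l'}.$$

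Apply the central limit theorem in an eigenbasis of $T$. The variables $U_{ll'}$, for all six pairs of draws, tend jointly to independent normal variables of variance $1/r$. The limiting mean is $\mu=(h_lh'_{l'})^{1/2}/(\tau_l\tau_{l'})$ if $l$ and $l'$ share the same $m$, and zero otherwise. For $U\sim N(\mu,1/r)$ and $0<t<r$,

$$E\exp\{\tfrac12t(U^2-EU^2)\}=(1-t/r)^{-1/2}e^{-t/(2r)}\exp\Big\{\frac{\mu^2t^2}{2(r-t)}\Big\}.$$

Putting $t=\tau_l\tau_{l'}$ and multiplying gives the result. ∎

**Theorem 2.** Make the assumptions of Section 2 and (3.7). Let $\varrho$ be a bounded, continuous, non-decreasing loss function on $[0,\infty)$. For $0<\varepsilon\le\frac12$, define

$$\mathcal R_n(\varepsilon)=\inf_{\tilde\theta}\ \sup_{\|\Psi-I\|\le\varepsilon}E\,\varrho(\sqrt n\,|\tilde\theta-\theta|),$$

the infimum being over all estimators.

(a) Suppose $r<1$. Let $\mathcal R$ be the mean of $\varrho(|U|)$ for $U\sim N\{0,\,v_1+v_2r/(1-r)\}$. Then

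$$\liminf_n\mathcal R_n(\varepsilon)\ge\mathcal R\ \text{ for every }\varepsilon,\qquad\lim_{\varepsilon\to0}\limsup_n\mathcal R_n(\varepsilon)=\mathcal R,$$

and $\hat\theta$ attains this limit.

(b) Suppose $r\ge1$. Then $\mathcal R_n(\varepsilon)\to\sup\varrho$ for every $\varepsilon$.

*Proof.* Throughout the neighbourhood, $d/n$, $V_1$ and $V_2$, as given by (2.4) and (2.5), differ by $O(\varepsilon)$ from their values at $\Psi=I$. For the last term of (2.5), this follows from (i) and Lemma 1(b). Since Theorem 1 holds along every sequence of parameters, it gives the upper bound in (a).

For the lower bounds we may argue along subsequences. Suppose first that $r>0$. For small $\zeta$, each prior (3.8) lies in the neighbourhood when $n$ is large.

We begin with the effect of the prior on $\theta$. The Gram matrix of the $u_l$ tends to the identity. Also $u_l^{\mathrm T}Au_{l'}=O_p(n^{-1/2})$, and $\sqrt n\,u_l^{\mathrm T}Au_l\to h_l\bar\alpha_m/\tau_l^2$ in probability. Invert $I+\sum\tau_lu_lu_l^{\mathrm T}$ by Woodbury's formula,, and treat the non-random part of $\Delta$ to first order. The first step contributes $-h_l\bar\alpha_m/\{\tau_l(1+\tau_l)\}$ for each $l$, and the second contributes $v_1h_0+\sum h_l\bar\alpha_m/\tau_l$. Hence, in prior probability,

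$$\sqrt n(\theta-\operatorname{tr}A)\ \longrightarrow\ g^{\mathrm T}h\equiv v_1h_0+\sum_l\frac{\bar\alpha_mh_l}{1+\tau_l}. \tag{3.11}$$

Next we identify the limiting experiment. By Lemma 5 the $L_h$ have bounded fourth moments. Along a subsequence they converge jointly in distribution, for rational $h$, to variables of mean one, which we again call $L_h$. Put $\tilde L_h=L_h\exp(\frac12h^{\mathrm T}Jh)$.

By Lemma 5, the limiting mean of a product of four $\tilde L$'s depends only on the sum of their indices. Therefore the mean square of $\tilde L_h\tilde L_{h'}-L_0\tilde L_{h+h'}$ tends to zero, and in the limit

$$\tilde L_h\tilde L_{h'}=L_0\tilde L_{h+h'}.$$

In particular, $L_h$ vanishes wherever $L_0$ does. Under the measure with density $L_0$, the variable $\tilde L_h/L_0$ is multiplicative in $h$ and has mean $\exp(\frac12h^{\mathrm T}Jh)$. Letting $h\to0$ along rays shows that it is almost surely positive. It thus equals $\exp(h^{\mathrm T}\mathcal Z)$ for a random vector $\mathcal Z$, and uniqueness of Laplace transforms gives $\mathcal Z\sim N(0,J)$. The limit is the normal shift experiment $\mathcal Z\sim N(Jh,J)$.

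Give $h$ a prior $\varpi$ on finitely many rational points. By (3.11), the Bayes risk is

$$E\inf_t\sum_h\varpi_hL_h\,\varrho(|t-g^{\mathrm T}h|)+o(1).$$

This converges to the Bayes risk in the shift experiment, and is a lower bound for $\mathcal R_n(\varepsilon)$. Any finite prior can be translated into the positive orthant without changing the limiting risk. In a normal shift experiment, the supremum of such Bayes risks is the mean of $\varrho(|U|)$ for $U\sim N(0,g^{\mathrm T}J^{-1}g)$ (van der Vaart, 1998, Chapter 8).

It remains to bound $g^{\mathrm T}J^{-1}g=\sup_a(2g^{\mathrm T}a-a^{\mathrm T}Ja)$. Take $a_0=1$ and put $\mu_{mk}=\sum_ja_{(m,j)}(j\zeta)^k$. Then

$$g^{\mathrm T}a=v_1+\sum_m\sum_{k\ge0}(-1)^k\bar\alpha_m\mu_{mk},\qquad a^{\mathrm T}Ja=v_1+\sum_m\sum_{k\ge0}\frac{\mu_{mk}^2}{2r^{k+1}}.$$

Solve the Vandermonde equations $\mu_{mk}=2(-1)^k\bar\alpha_mr^{k+1}$ for $0\le k<q$. The solution is $O(\zeta^{1-q})$, so the terms with $k\ge q$ contribute $O(\zeta)$. Consequently

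$$g^{\mathrm T}J^{-1}g\ \ge\ v_1+v_2(r+r^2+\dots+r^q)-O(\zeta).$$

Let $\zeta\to0$ and then $q\to\infty$. Since $v_2>0$, this proves the lower bounds in both (a) and (b). If $r=0$, the same argument applies with the $u_l$ omitted. ∎

Under the priors (3.8), any fixed number of elements of $\Sigma^{-1}$ move by only $O_p(n^{-1/2})$. Both theorems therefore extend by the delta method to residual variances, regression coefficients and partial correlations, with $A$ the relevant gradient.

We close with the sources of the methods. Estimating a functional by solving an equation suggested by the limiting resolvent is the idea of Girko (1995) and Mestre (2008). Bai *et al.* (2007) proved central limit theorems for bilinear forms in a resolvent, for linear transforms of independent entries. The vectors $y_i$ are not of that form, and $\hat D$ depends on the same data. The potential in Lemma 3 comes from Batson *et al.* (2012) and Srivastava and Vershynin (2013). The corrective shifts $\beta_t$ follow an idea of Chafaï and Tikhomirov (2018). The path in Lemma 4 is a discrete version of the method of characteristics (von Soosten and Warzel, 2019).

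For complete data, Onatski *et al.* (2014) found the limiting experiment for weak random directions. Dicker (2014) and Kong and Valiant (2018) studied residual variances in high dimensions, and Koltchinskii (2021) obtained efficient estimates of smooth functionals of $\Sigma$ when $p\le n^\alpha$ with $\alpha<1$. In the range considered here, Theorem 2 shows that the Cramér–Rao bound is only the first term of a geometric series, whose ratio is determined by the missing information.

## 4. EXAMPLES

### 4.1. *Independent Predictors*

Let $\Sigma$ be diagonal, and let the first variable be a fully observed response with variance $\sigma^2$. Then $\Gamma=\operatorname{diag}(\pi_j)$, so that $\ell=\sum\pi_j^{-1}$ and $d=\sum\pi_j^{-2}$. The operator $\mathcal J$ multiplies the $(j,k)$ entry by $\pi_j\pi_k$ for $j\ne k$, and the $(j,j)$ entry by $\pi_j$. By (2.6), the optimal asymptotic variances for the residual variance and for the coefficient of variable $j$ are

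$$\frac{2\sigma^4}{n-\sum_k\pi_k^{-2}}\qquad\text{and}\qquad\frac{\sigma^2}{\pi_j\Sigma_{jj}\,(n-\sum_k\pi_k^{-2})}.$$

Giving the response non-zero regression coefficients changes $\Sigma$ by a matrix of bounded trace norm. The same is then true of $\Sigma^{-1}$ and of $E(R)$, so $d$ changes by $O(1)$. The threshold $n\sim\sum\pi_j^{-2}$ thus holds for any coefficients compatible with the eigenvalue bounds.

### 4.2. *Correlated Variables*

The trace of $P$ is the number of observed entries, so $\sum(1-\lambda_j)=\sum\pi_j$. If $\bar\pi$ is the average of the $\pi_j$, Jensen's inequality gives

$$d\ge p/\bar\pi^2$$

for every $\Sigma$. With a common observation rate, independence is therefore the most favourable case. Correlation helps to fill in single entries, but it never reduces the number of degrees of freedom used. With half the entries missing, Theorem 2(b) applies whenever $n\le4p$, whatever the correlations.

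For a pair with unit variances, correlation $\rho$ and common rate $\pi$, we have $E(R)=\pi^2\Sigma^{-1}+\pi(1-\pi)I$. Hence $1-\lambda=\pi\{1\pm(1-\pi)\rho\}$, which gives Table 1.

Suppose instead that nothing is known about the correlations, and that we use $\Sigma_0=I$. For unit variances and a common rate, $\Xi=\Sigma+(1/\pi-1)I$. The divisor is then approximately

$$n-p-(1/\pi-1)\operatorname{tr}(\Sigma^{-1}),$$

in which the trace is the sum of the variance inflation factors. More generally, (2.4) gives $d=O(p)$. This one explicit estimator is therefore root-$n$ consistent throughout our model, once $n/p$ exceeds a constant depending only on $\kappa$.

### 4.3. *An Estimated Working Matrix*

Suppose that $\Sigma$ can be estimated consistently in operator norm from $o(n)$ rows. Use that estimate as $\Sigma_0$, with its eigenvalues clipped to $[1/\kappa,\kappa]$, and apply the correction to the remaining rows. If $\limsup d/n<1$ at the true $\Sigma$, then Theorem 1, applied conditionally, shows that (1.2) is attained without knowledge of $\Sigma$. For example, Cai and Zhang (2016) give such preliminary estimates for bandable and sparse matrices.

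When $p=o(n)$, no structure is needed. Take $m$ rows with $p=o(m)$ and $m=o(n)$, and compute $S=C/m-\hat D$ with $\Sigma_0=I$. The $y_i$ are uniformly sub-Gaussian, so $\|C/m-\Xi\|=O_p\{(p/m)^{1/2}\}$ (Vershynin, 2018, Theorem 4.7.1). The proof of Lemma 3 gives $\|\hat D-D\|=o_p(1)$. The Cramér–Rao bound is thus attained whenever $p=o(n)$, and Theorem 2 shows that it is not attainable in the local minimax sense when $p/n$ has a positive limit.

When $p$ is proportional to $n$ and $\Sigma$ is unstructured, we have not shown that a single estimator attains (1.2) at every $\Sigma$ simultaneously. Nor have we treated unknown means, unknown observation probabilities or dependent patterns of missingness.
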